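\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Basis Exchange Gives Logarithmic Regrets for Quantum\\ Multi-Armed Bandits and Stochastic Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wan, Zhang, Li, Zhang and Sun proved that quantum reward oracles allow regret $O(n\log T)$ for bandits with $n$ arms and $O(d^2\log^{5/2}T)$ for linear bandits in dimension $d$. We give a simpler proof, which also lowers the second bound to $O(d^2\log^2T)$. The learner stores a basis of $d$ actions with one confidence interval each, and exchanges every action it plays into this basis. The analysis needs no least squares, confidence ellipsoids, elimination or experimental design. Its only linear algebra is the effect of replacing one column of a determinant. The proof covers infinite action sets and rewards of bounded variance.
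\end{abstract}

\section{Introduction}
In a bandit problem, a learner chooses one action in each of $T$ rounds and tries to do nearly as well as the best fixed action. Each action $x$ in a known set $A$ has an unknown mean reward $\mu(x)\in[0,1]$. If $x^*$ is a best action and $x_t$ is played in round $t$, the regret is
\begin{equation}
R(T)=\sum_{t=1}^T\Delta(x_t),\qquad \Delta(x)=\mu(x^*)-\mu(x).
\end{equation}
A multi-armed bandit (MAB) has $A=\{1,\dots,n\}$. A stochastic linear bandit (SLB) has a possibly infinite set $A\subseteq\R^d$ and $\mu(x)=x^\top\theta^*$, where $\|x\|_2\le L$ on $A$ and $\|\theta^*\|_2\le S$. Rewards either lie in $[0,1]$ (\emph{bounded value}) or have variance at most a known $\sigma^2>0$ (\emph{bounded variance}). With classical samples, the worst-case regret in both problems is $\Omega(\sqrt T)$~\cite{auer,dani}.

Wan et al.~\cite{wan} showed that quantum access to the rewards makes the regret polylogarithmic in $T$. Their central result, \cite[Theorem~3]{wan}, concerns SLB with bounded values. For a regularization parameter $\lambda$, with $\sqrt\lambda S$ treated as a constant, it gives
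\begin{equation}\label{eq:wan}
R(T)=O\Big(d^2\ell^{3/2}\log\frac{d\ell}{\delta}\Big),\qquad \ell=\log\Big(1+\frac{L^2T^2}{d\lambda}\Big),
\end{equation}
with probability at least $1-\delta$, and expected regret $O(d^2\log^{5/2}T)$.

We know of two approaches to such bounds. The original one fits $\theta^*$ by weighted least squares, proves that an ellipsoid around the fit contains $\theta^*$, and counts stages with the matrix determinant lemma and the trace--determinant inequality. Hikima et al.~\cite{hikima} refined it for kernelized bandits, and their analysis gives a factor $d^{3/2}$ in the linear case~\cite[Appendix~C]{liu1}. Hu et al.~\cite{hu} combined it with a better mean estimator. The second approach, developed for finite action sets by Liu, Li and Lui~\cite{liu1,liu2}, eliminates actions in phases and relies on the existence of approximate $G$-optimal designs with small support. These authors also proved the lower bound $\Omega(d^{3/2}\log(1+T/d^{3/2}))$ for general action sets~\cite{liu2}. Wu~\cite{wu} improved the dimension dependence for heavy-tailed rewards.

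\paragraph{Contributions.}
We prove the regret guarantees of~\cite{wan}, for both models and both reward assumptions, without either set of tools; see Table~\ref{tab:main}. The only result we import is Montanaro's estimator for the mean of a single random variable, which~\cite{wan} also imports. For SLB our bound is smaller than~\eqref{eq:wan} by a factor $\sqrt\ell$, and the learner need not know $L$ or $S$. We do not reach the optimal factor $d^{3/2}$ of the later papers. The simplification comes from a new algorithm. For completeness, Appendix~\ref{app:qlinucb} also gives a short proof of~\eqref{eq:wan} for the original algorithm QLinUCB.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\hline
Model & Reference & Expected regret & Method\\ \hline\hline
MAB & \cite{wan}, Corollary~\ref{cor:mab} & $O(n\log T)$ & halving intervals\\ \hline\hline
SLB & \cite{wan} & $O(d^2\log^{5/2}T)$ & least squares, ellipsoids\\
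SLB & \cite{hikima,liu1} & $O(d^{3/2}\log^{5/2}T)$ & least squares, ellipsoids\\
SLB, finite $A$ & \cite{liu1} & $O(d^{3/2}\log^2T)$ & elimination, small-support designs\\
SLB & Theorem~\ref{thm:slb} & $O(d^2\log^2T)$ & basis exchange\\ \hline
\end{tabular}
\caption{Upper bounds for bounded values. The SLB rows assume $T\ge d$ and list bounds independent of $|A|$.}
\label{tab:main}
\end{table}

The argument has two steps. The action we estimate to accuracy $\epsilon$ has gap at most $4d\epsilon$, while the estimate takes about $1/\epsilon$ rounds, so a stage costs about $d$. Each stage also doubles a determinant that can grow by a factor of at most about $T^d$, so there are $O(d\log T)$ stages.

Optimistic stages, the cancellation of $\epsilon$ against $1/\epsilon$, and counting stages by a doubling determinant are all taken from~\cite{wan}; the last device appears classically in~\cite{abbasi}. Bases of maximal determinant, and exchanges that increase a determinant, come from the barycentric spanners of Awerbuch and Kleinberg~\cite{ak}. Spanners have been used with optimism~\cite{dani} and with elimination~\cite{ph,uli}. Our $d$ intervals describe a parallelotope containing $\theta^*$, and recursively updated parallelotopes go back to Vicino and Zappa~\cite{vz} in system identification. What we believe to be new is the rule that lets the largest term of an action's error bound decide both the accuracy of its estimate and the basis element it replaces, together with the resulting regret analysis.

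\section{Preliminaries of Quantum Computation}
All logarithms have base $2$, $T\ge2$, and $\eta\in(0,1/2]$ denotes the failure probability of one estimate.

\paragraph{Quantum reward oracle.}
We use the model of~\cite{wan}. The reward of action $x$ is a random variable $y^x$ on a finite probability space $(\Omega_x,P_x)$, given by a unitary with
\[
\mathcal O_x|0\rangle=\sum_{\omega\in\Omega_x}\sqrt{P_x(\omega)}\,|\omega\rangle|y^x(\omega)\rangle .
\]
Playing $x$ for one round permits at most one query to $\mathcal O_x$ or $\mathcal O_x^\dagger$. Other operations and measurements are free.

\paragraph{Quantum Monte Carlo method.}
Write $g(t)=\log^{3/2}(t)\log\log t$.

\begin{lemma}[Montanaro~\cite{montanaro}]\label{lem:qmc}
There are absolute constants $C_1,C_2>1$ such that a quantum algorithm can output $y$ with $\Pr(|y-\mu(x)|>\epsilon)\le\eta$ using at most
\begin{itemize}
\item $\frac{C_1}{\epsilon}\log\frac1\eta$ queries, if $y^x\in[0,1]$ and $0<\epsilon<1$;
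\item $\frac{C_2\sigma}{\epsilon}\,g\big(\frac{8\sigma}{\epsilon}\big)\log\frac1\eta$ queries, if $\operatorname{Var}(y^x)\le\sigma^2$ and $0<\epsilon\le\sigma$.
\end{itemize}
\end{lemma}

To treat both assumptions at once, put
\begin{equation}\label{eq:kappa}
\kappa=C\log\frac1\eta\ \ge 1,\qquad
C=\begin{cases}C_1&\text{for bounded value,}\\ C_2\big(9+\sigma g(8+16\sigma T)\big)&\text{for bounded variance.}\end{cases}
\end{equation}
Then $\kappa/\epsilon$ queries suffice for every accuracy $\epsilon\ge1/(2T)$. Indeed, for $\epsilon\ge1$ we output $0$ without a query. For $\epsilon<1$ we apply Lemma~\ref{lem:qmc}, in the second case with accuracy $\min\{\epsilon,\sigma\}$, noting that $g(8)<9$.

\paragraph{Stages.}
A \emph{stage} $(x,\epsilon)$ plays $x$ for $\lfloor\kappa/\epsilon\rfloor$ rounds and returns an estimate of $\mu(x)$ with accuracy $\epsilon$. If $\epsilon=0$ or too few rounds remain, the stage instead plays $x$ until round $T$, and the algorithm stops. All other stages are called \emph{completed}. They have $\epsilon>\kappa/(T+1)\ge1/(2T)$, so the estimator applies.

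The \emph{good event} is that every returned estimate has its requested accuracy. Given the past, each estimate fails with probability at most $\eta$. Hence, if no run completes more than $M$ stages, the good event has probability at least $1-M\eta$. We will bound $M$ using the following observation.

\begin{lemma}\label{lem:budget}
Let $0<r\le1$. Suppose that each of $r_1,\dots,r_d$ is either $r$ or the accuracy of a completed stage, with no stage used twice. Then $\prod_{i=1}^d (r/r_i)\le\big(1+\frac{rT}{d\kappa}\big)^d$.
\end{lemma}
\begin{proof}
If $r_i$ comes from a stage of $N_i$ rounds, then $\kappa/r_i<N_i+1$, so $r/r_i\le1+rN_i/\kappa$. Otherwise the last inequality holds with $N_i=0$. Since $\sum_iN_i\le T$, the AM--GM inequality gives the claim.
\end{proof}

\section{Quantum Multi-Armed Bandits}\label{sec:mab}
For MAB we keep the algorithm QUCB of~\cite{wan}, without its initial queries, and condense its analysis. It is the pattern for the next section. Start with estimates $y_i=1/2$ and radii $r_i=1/2$. Repeatedly pick an arm $i$ maximizing $y_i+r_i$, run the stage $(i,\epsilon)$ with $\epsilon=r_i/2$, and replace $(y_i,r_i)$ by the returned estimate and $\epsilon$.

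\begin{theorem}\label{thm:mab}
With probability at least $1-n\eta\log\big(1+\frac{T}{2n\kappa}\big)$, this algorithm has $R(T)\le8(n-1)C\log\frac1\eta$.
\end{theorem}
\begin{proof}
The product $\prod_i1/(2r_i)$ starts at $1$ and doubles in each completed stage. By Lemma~\ref{lem:budget}, at most $n\log(1+T/(2n\kappa))$ stages are completed, so the good event has the stated probability. On that event, every stage $(i,\epsilon)$ satisfies
\[
\mu(x^*)\le y_{x^*}+r_{x^*}\le y_i+r_i\le\mu(i)+2r_i=\mu(i)+4\epsilon .
\]
Thus, for a suboptimal arm $i$, the successive values of $\kappa/\epsilon$ double and never exceed $4\kappa/\Delta(i)$. The arm is played at most $8\kappa/\Delta(i)$ times and contributes at most $8\kappa$ to the regret.
\end{proof}

\begin{corollary}\label{cor:mab}
With $\eta=1/T$, we have $\E[R(T)]\le9Cn\log T$.
\end{corollary}
\begin{proof}
The good event fails with probability at most $(n\log T)/T$, and $R(T)\le T$ always.
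\end{proof}

\section{Quantum Stochastic Linear Bandits}\label{sec:slb}
We take $A$ to be compact, so that the maxima below are attained (see Remark~\ref{rem:compact}). By passing to its span, we may assume that $A$ spans $\R^d$. Let $\rho\in(0,1]$ be a known upper bound on the means. One can always take $\rho=1$; the choice $\rho=\min\{1,LS\}$ is needed only for the comparison with~\eqref{eq:wan}.

The learner stores a basis $b_1,\dots,b_d\in A$, with an estimate $y_i$ and a radius $r_i$ for each $\mu(b_i)$. Every action has an expansion $x=\sum_ia_i(x)b_i$ in the current basis, which suggests the upper confidence bound
\begin{equation}\label{eq:U}
U(x)=\sum_{i=1}^d a_i(x)y_i+\sum_{i=1}^d|a_i(x)|r_i .
\end{equation}
Algorithm~\ref{alg:slb} plays an action maximizing $U$ and finds the largest term $|a_j(x)|r_j$ in the second sum. It estimates $\mu(x)$ to half of this term, and then stores $x$ in place of $b_j$. When $A$ is the standard basis and $\rho=1$, this is exactly the algorithm of Section~\ref{sec:mab}.

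\begin{algorithm}[ht]
\caption{QExchangeUCB$(\eta)$}
\label{alg:slb}
\begin{algorithmic}[1]
\STATE Choose $b_1,\dots,b_d\in A$ maximizing $|\det(b_1,\dots,b_d)|$, and set $y_i=r_i=\rho/2$ for all $i$.
\LOOP
\STATE $x\gets\argmax_{z\in A}U(z)$.
\STATE $j\gets\argmax_i|a_i(x)|r_i$ and $\epsilon\gets|a_j(x)|r_j/2$.
\STATE Run the stage $(x,\epsilon)$ to obtain an estimate $y$; stop if the stage is not completed.
\STATE $(b_j,y_j,r_j)\gets(x,y,\epsilon)$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Although each exchange discards an estimate, it always makes progress.

\begin{lemma}\label{lem:stages}
In every run, $b_1,\dots,b_d$ remain a basis and at most $d\log\big(1+\frac{\rho T}{2d\kappa}\big)$ stages are completed.
\end{lemma}
\begin{proof}
Replacing $b_j$ by $x=\sum_ia_i(x)b_i$ multiplies $\det(b_1,\dots,b_d)$ by $a_j(x)$. A completed stage therefore multiplies
\[
\Phi=\frac{|\det(b_1,\dots,b_d)|}{r_1\cdots r_d}
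\]
by $|a_j(x)|r_j/\epsilon=2$. In particular, the determinant stays nonzero. By line~1, the numerator of $\Phi$ never exceeds its initial value. So after $s$ completed stages, Lemma~\ref{lem:budget} gives
\[
2^s\le\prod_{i=1}^d\frac{\rho/2}{r_i}\le\Big(1+\frac{\rho T}{2d\kappa}\Big)^d.\qedhere
\]
\end{proof}

Next we bound the cost of a stage.

\begin{lemma}\label{lem:cost}
On the good event, each stage has regret at most $4d\kappa$.
\end{lemma}
\begin{proof}
On the good event, $|y_i-\mu(b_i)|\le r_i$ holds throughout. Since $\mu$ is linear, \eqref{eq:U} gives $\mu(z)\le U(z)\le\mu(z)+2\sum_i|a_i(z)|r_i$ for every $z\in A$. In the stage $(x,\epsilon)$, each term $|a_i(x)|r_i$ is at most $2\epsilon$, so
\[
\mu(x^*)\le U(x^*)\le U(x)\le\mu(x)+4d\epsilon .
\]
If $\epsilon=0$, the stage has no regret. Otherwise it has at most $\kappa/\epsilon$ rounds, each of regret at most $4d\epsilon$.
\end{proof}

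Multiplying the two bounds proves the main theorem.

\begin{theorem}\label{thm:slb}
Let $h=\log(2+\rho T/d)$, let $C$ be as in~\eqref{eq:kappa}, and let $0<\delta\le1/2$. For $\eta=\delta/(dh)$, Algorithm~\ref{alg:slb} satisfies
\[
R(T)\le8Cd^2h\log\frac{dh}{\delta}
\]
with probability at least $1-\delta$. For $\eta=1/(2+\rho T)$, it satisfies $\E[R(T)]\le17Cd^2h^2$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:stages}, there are at most $dh$ completed stages and one final stage. By Lemma~\ref{lem:cost}, with probability at least $1-dh\eta$,
\[
R(T)\le4d\kappa(dh+1)\le8Cd^2h\log\frac1\eta .
\]
This proves the first claim. For the second, note that $R(T)\le\rho T$ always, so we may assume $\rho T\ge d^2$. Then $\log(1/\eta)\le2h$, and $\E[R(T)]\le16Cd^2h^2+dh\eta\cdot\rho T\le17Cd^2h^2$.
\end{proof}

For bounded values, the expected regret is thus $O(d^2\log^2T)$. For bounded variance, it is $O(\sigma d^2\log^{7/2}(T)\log\log T)$ as $T\to\infty$, where \cite[Theorem~4]{wan} has exponent $4$. Appendix~\ref{app:compare} compares the parameters in detail.

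\begin{remark}\label{rem:compact}
If $A$ is bounded but not closed, approximate maximizers suffice. An initial determinant within a factor $2$ of the supremum adds one stage to Lemma~\ref{lem:stages}. Maximizing $U$ to within $1/T$ adds at most $1$ to the total regret.
\end{remark}

\section{Conclusion}
Logarithmic regret for quantum linear bandits follows from the multi-armed argument with one change: the quantity that doubles in each stage is $|\det(b_1,\dots,b_d)|/\prod_ir_i$ rather than $1/\prod_ir_i$. The estimator enters only through the number $C$. For example, the estimator of Kothari and O'Donnell~\cite{ko}, which Hu et al.~\cite{hu} applied to these problems, permits $C=O(1+\sigma)$ in both theorems.

Two questions remain. First, can an exchange rule this simple attain the optimal factor $d^{3/2}$? Second, $U$ is easy to maximize over a finite list of actions; can one avoid this maximization when $A$ is given only by a linear optimization oracle?

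\appendix
\section{Comparison with the original bounds}\label{app:compare}
\paragraph{MAB.}
For bounded values, \cite[Theorem~1]{wan} gives $R(T)\le8(n-1)\kappa$ with failure probability $n\eta\log(T/(n\kappa))$. If $T\ge2n\kappa$, the failure probability in Theorem~\ref{thm:mab} is no larger. If $T<2n\kappa$, the regret bound holds surely: $R(T)\le T\le8(n-1)\kappa$ for $n\ge2$, and $R(T)=0$ for $n=1$.

\paragraph{SLB.}
Take $\rho=\min\{1,LS\}$, and put $c=\sqrt\lambda S$, $u=LT/\sqrt{d\lambda}$ and $m=d\ell$. Then $\ell=\log(1+u^2)$ and $\rho T\le cu\sqrt d$. As in~\cite{wan}, constants may depend on $c$, and the stage bound $m$ is understood to be at least $1$. Passing to the span of $A$ is harmless, since $dh$ increases with $d$.

If $u\ge1$, then $\ell\ge1$ and $h\le\log(2+cu)=O(\ell)$. For bounded values, Theorem~\ref{thm:slb} gives regret $O(d^2\ell\log(d\ell/\delta))$ with probability $1-\delta$, and $O(d^2\ell^2)$ in expectation. Both improve on \cite[Theorem~3]{wan} by a factor $\sqrt\ell$.

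If $u<1$, then $u^2\le\ell$, and every algorithm has $R(T)\le\rho T\le c\sqrt m\le cd^2\ell^{3/2}$. This implies~\eqref{eq:wan}. It also implies the expected bound in the form $O(d^2\ell^{3/2}\log T)$, which is what the proof in~\cite{wan} gives for such short horizons.

\paragraph{Bounded variance.}
We may assume $\sigma\le T$, since otherwise $R(T)\le\sigma$. Then $C=O(1+\sigma\log^{3/2}(T)\log\log T)$, which is the overhead in Theorems~2 and~4 of~\cite{wan}. Those statements suppress the additive constant; it is needed if $\sigma$ may tend to $0$, because the regret does not vanish for deterministic rewards. Since $C\ge C_2$, the comparison of failure probabilities for MAB also carries over.

\section{The bound for QLinUCB}\label{app:qlinucb}
This appendix is not used above. It follows the outline of~\cite{wan}, but replaces the matrix estimates for the confidence region by completing a square.

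Assume bounded values, $m=d\ell\ge1$ and $\delta\le1/2$, and set $\eta=\delta/m$. Write $\|v\|_V^2=v^\top Vv$. After stages $(x_k,\epsilon_k)$ with estimates $y_k$, $k\le s$, let
\[
V_s=\lambda I+\sum_{k\le s}\frac{x_kx_k^\top}{\epsilon_k^2},\qquad
Q_s(\theta)=\lambda\|\theta\|_2^2+\sum_{k\le s}\frac{(x_k^\top\theta-y_k)^2}{\epsilon_k^2},\qquad
\beta_s=\sqrt\lambda S+\sqrt{ds},
\]
and let $\hat\theta_s$ minimize $Q_s$. QLinUCB picks $(x_{s+1},\tilde\theta)$ maximizing $x^\top\theta$ subject to $x\in A$ and $\|\theta-\hat\theta_s\|_{V_s}\le\beta_s$. It then spends $\kappa/\epsilon_{s+1}$ rounds estimating $\mu(x_{s+1})$ to accuracy $\epsilon_{s+1}=\|x_{s+1}\|_{V_s^{-1}}$. Here we follow~\cite{wan} in not rounding stage lengths.

The identity $\det(V+vv^\top)=(1+\|v\|_{V^{-1}}^2)\det V$ gives $\det V_s=2^s\lambda^d$. Completed stages satisfy $\sum_k1/\epsilon_k\le T$, so $\operatorname{tr}V_s\le d\lambda+L^2T^2$. The AM--GM inequality for the eigenvalues now gives $s\le m$, and the good event has probability at least $1-\delta$. On that event,
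\[
\|\theta^*-\hat\theta_s\|_{V_s}^2=Q_s(\theta^*)-Q_s(\hat\theta_s)\le Q_s(\theta^*)\le\lambda S^2+s\le\beta_s^2 .
\]
Hence $\theta^*$ is feasible in the maximization, and Cauchy--Schwarz gives $\Delta(x_{s+1})\le x_{s+1}^\top(\tilde\theta-\theta^*)\le2\beta_s\epsilon_{s+1}$. Summing over at most $m+1$ stages,
\[
R(T)\le2C_1(m+1)\big(\sqrt\lambda S+\sqrt{dm}\big)\log\frac m\delta ,
\]
which is~\eqref{eq:wan}. For $T\ge2m$, the choice $\delta=m/T$ adds at most $m$ in expectation and gives $\E[R(T)]=O(d^2\ell^{3/2}\log T)$; for $T<2m$ this bound is trivial. The same calculation allows the smaller radius $\sqrt{\lambda S^2+s}$, which recovers the factor $d^{3/2}$ already known from~\cite{hikima,liu1}.

\end{document}
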